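# EXACT MINIMAX ESTIMATION OF A DISCONTINUITY POINT IN QUASI-LIKELIHOOD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression function is Lipschitz on both sides of one jump, and only the relation between the conditional mean and variance of the response is specified. We find the exact asymptotic minimax mean squared error for the location of the jump. The result is uniform over bounded jumps that exceed $(\log n/n)^{1/3}$ by a diverging factor. The least favourable responses take two values, whatever the variance function, and every other pair of mutually absolutely continuous laws with the same two moments has a smaller efficiency bound. The minimax risk is attained by extending a Bayes estimator for binary data multi-affinely to real responses. No moment beyond the second is needed when the variance function is known, and a bounded moment of order $2+\epsilon$ suffices when it is unknown. In contrast to regular problems, an estimator that is efficient in the normal, Poisson or gamma model cannot attain even the minimax rate in the corresponding quasi-likelihood model.

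*AMS subject classifications.* Primary 62G08, 62C20; Secondary 62J12, 62G35.

*Keywords.* Change point, least favourable distribution, multi-affine extension, Pitman estimator, quasi-likelihood.

## 1. INTRODUCTION

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. In a generalized linear model the conditional density of $Y$ has the form

$$\exp\{y\eta(x)-b(\eta(x))+c(y)\}. \tag{1.1}$$

A quasi-likelihood model retains only

$$E(Y\mid X=x)=m(x),\qquad \operatorname{Var}(Y\mid X=x)=V(m(x)). \tag{1.2}$$

Huh (2004) estimated a discontinuity point $\tau$ of $m$ under (1.1) by comparing one-sided local likelihood fits. He stressed that the mean and the variance jump together, and remarked that the method carries over to (1.2). For regular parameters that passage is free. The quasi-likelihood estimator has the same asymptotic variance under all laws with the given moments, so the exponential family, when it exists, is least favourable (Wedderburn, 1974; McCullagh, 1983).

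This paper determines what replaces that theory for $\tau$ under squared error loss. The role of the exponential family is taken by the unique pair of laws on two common points that has the prescribed means and variances. When the two branches of $m$ are known and do not meet, the quasi-likelihood problem has the same minimax risk as the binary problem, for every $n$. When they are unknown Lipschitz functions and the jump is of larger order than $(\log n/n)^{1/3}$, the minimax risk is asymptotic to

$$R^*/\{nf(\tau)\}^2,$$

where $R^*$ is the risk of the Pitman estimator in a Poisson process with binary marks. An explicit estimator attains this value. The one-sided kernel estimator has maximal risk at least of order $n^{-1}$, and no estimator that is efficient in an exponential family with unbounded support has maximal risk $O(n^{-2})$.

Kernel estimators of $\tau$ were studied by Müller (1992) and Loader (1996). For a fixed jump only $O_p(1)$ design points lie within $O(n^{-1})$ of $\tau$. The local limit is therefore compound Poisson (Grégoire and Hamrouni, 2002), rather than Brownian as stated by Huh (2004), whose theorems are not used here. For known laws, the efficiency of Bayes estimators goes back to Ibragimov and Has'minskii (1981); see also Dachian and Negri (2011). Ritov (1990) and Yu (2015) attained efficiency bounds with unknown laws under regularity conditions. Mukherjee *et al.* (2021) showed that Huber criteria improve on least squares under symmetric heavy-tailed errors. We know of no earlier exact minimax result for $\tau$ under (1.2) alone.

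Several ingredients come from other fields. Two-point laws minimize the Kullback–Leibler and Hellinger divergences given means and variances (Nishiyama and Sason, 2020; Nishiyama, 2020), and they appear in the work of van Parys and Zwart (2026) on mean estimation. The $L_2$ norm of a multi-affine function of independent variables depends on two moments only, a fact basic to Mossel *et al.* (2010). Lemma 5.2 is a form of the tensorization of the "less noisy" order (Körner and Marton, 1977; Makur and Polyanskiy, 2018). The pilot estimator uses truncation in the manner of Catoni (2012).

Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 gives explicit formulas. The proofs are in Section 5.

## 2. MODEL AND ESTIMATION

Fix $L\ge1$ and nondegenerate compact intervals $J\subset\mathbb R$ and $Q\subset(0,1)$. Let $V:\mathbb R\to[1/L,L]$ be $L$-Lipschitz; only its values on $J$ enter the model. Let $k=k_n\to\infty$, as slowly as desired, with $k\le\log n$.

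(A1) $m(x)=m_0(x)$ for $x<\tau$ and $m(x)=m_1(x)$ for $x\ge\tau$, where $\tau\in Q$ and $m_0,m_1:[0,1]\to J$ are $L$-Lipschitz.

(A2) The moments of $Y$ satisfy (1.2).

(A3) $f$ is $L$-Lipschitz and $f\ge1/L$.

(A4) The jump $\Lambda=m_1(\tau)-m_0(\tau)$ satisfies $|\Lambda|\ge k^4(\log n/n)^{1/3}$.

Write $\mathcal P_n$ for the set of laws of $(X,Y)$ satisfying (A1)–(A4). The shape of the conditional law may vary with $x$ in any measurable way. The order $(\log n/n)^{1/3}$ is the usual detection boundary for a jump in a Lipschitz function; compare Bibinger *et al.* (2017). Put

$$\mu_s=m_s(\tau),\qquad v_s=V(\mu_s),\qquad \theta=(\mu_0,v_0,\mu_1,v_1).$$

For any such vector with $\Lambda=\mu_1-\mu_0\ne0$ and $v_0,v_1>0$, define $a<b$ by

$$a,b=y_*\mp\sqrt{(\mu_0-y_*)^2+v_0},\qquad y_*=\frac{\mu_0+\mu_1}2+\frac{v_1-v_0}{2\Lambda}. \tag{2.1}$$

These are the unique solutions of $(\mu_s-a)(b-\mu_s)=v_s$, $s=0,1$. Hence the law $B_s^\theta$ on $\{a,b\}$ with mean $\mu_s$ has variance $v_s$. We call $B^\theta=(B_0^\theta,B_1^\theta)$ the *two-point pair*.

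A function is *multi-affine* if it is affine in each argument separately. Every function $\delta$ on $\prod_{i=1}^N\{a_i,b_i\}$ has a unique multi-affine extension to $\mathbb R^N$, namely

$$\delta^\sharp(Y_1,\dots,Y_N)=\sum_y\delta(y)\prod_{i:\,y_i=b_i}\frac{Y_i-a_i}{b_i-a_i}\prod_{i:\,y_i=a_i}\frac{b_i-Y_i}{b_i-a_i}. \tag{2.2}$$

The weights in (2.2) may be negative.

To construct the estimator, split the sample into parts of sizes $n_0$, $n_0$ and $n'=n-2n_0$, where $n_0=\lfloor n/k\rfloor$. Define $h$ by $1/h=\lceil (n/\log n)^{1/3}/k\rceil$.

*Step 1.* Divide $[0,1]$ into cells of length $h$. Using the first part, let $\bar Y_j$ be the average in cell $j$ of the responses clipped to $[-1/h,1/h]$. Let $\hat\jmath$ maximize $|\bar Y_{j+1}-\bar Y_{j-1}|$ over $3\le j\le 1/h-2$. Set

$$\hat\mu_0=\bar Y_{\hat\jmath-2},\qquad \hat\mu_1=\bar Y_{\hat\jmath+2},\qquad \hat\Lambda=\hat\mu_1-\hat\mu_0,$$

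and let $U$ be the union of cells $\hat\jmath-1,\hat\jmath,\hat\jmath+1$.

*Step 2.* Let $\psi$ denote clipping to $[-1,1]$. Using the second part, let $\tilde\tau$ be a minimizer over $t\in U$ of

$$\sum_{X_i\in U,\ X_i<t}\zeta_i,\qquad \zeta_i=\psi\Big(\frac{\hat\Lambda}{k}\Big\{Y_i-\frac{\hat\mu_0+\hat\mu_1}2\Big\}\Big).$$

*Step 3.* Put $w=k^3/(n\hat\Lambda^2)$ and $W=[\tilde\tau-w,\tilde\tau+w]\cap[0,1]$. Let $\hat\theta=(\hat\mu_0,\hat v_0,\hat\mu_1,\hat v_1)$, where $\hat v_s=(1+1/k)V(\hat\mu_s)$. For the design points of the third part that lie in $W$, and binary responses $y$, form

$$\delta_W(y)=\frac{\int_W t\,\mathcal L(t,y)\,dt}{\int_W\mathcal L(t,y)\,dt},\qquad \mathcal L(t,y)=\prod_{X_i\in W}B^{\hat\theta}_{1[X_i\ge t]}(\{y_i\}). \tag{2.3}$$

The estimator $\hat\tau$ is $\delta_W^\sharp$, evaluated at the observed responses and projected onto $W$. If any step is undefined, set $\hat\tau=1/2$.

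Only $k$ and $V$ are needed to compute $\hat\tau$. The factor $1+1/k$ serves to make the extension stable under errors in $\hat\mu_s$.

## 3. ASYMPTOTIC PROPERTIES

The asymptotic theory rests on an exact identity. Suppose for the moment that $f,m_0,m_1$ are given and that $m_0(x)\neq m_1(x)$ for all $x$. Put

$$\theta(x)=\big(m_0(x),V(m_0(x)),m_1(x),V(m_1(x))\big).$$

Let $\mathcal F_t$ be the set of laws satisfying (A1) and (A2) with these functions and $\tau=t$. Let $F_t^B\in\mathcal F_t$ have conditional laws $B^{\theta(x)}_{1[x\ge t]}$.

**THEOREM 3.1.** *In this setting, let $\delta$ be a bounded estimator for the binary model, and let $\delta^\sharp$ be its extension (2.2) in the responses. For all $n$, $t$ and $F\in\mathcal F_t$,*

$$E_F(\delta^\sharp-t)^2=E_{F_t^B}(\delta-t)^2 .$$

*Consequently,*

$$\inf_{T_n}\sup_{t\in Q}\sup_{F\in\mathcal F_t}E_F(T_n-t)^2=\inf_{T_n}\sup_{t\in Q}E_{F_t^B}(T_n-t)^2 .$$

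The proof does not use the form of the labels $1[x\ge t]$. It applies equally to a multivariate covariate and any parametrized family of boundaries between two known regimes.

We next define the minimax constant. A *pair* $P=(P_0,P_1)$ consists of two distinct, mutually absolutely continuous laws. Write $\ell=\log(dP_0/dP_1)$. Take a unit-rate Poisson process $\{x_i\}$ on $\mathbb R$ with independent marks $y_i$, drawn from $P_0$ when $x_i<0$ and from $P_1$ otherwise. The likelihood ratio for a change at $u$ is $Z(u)$, where

$$\log Z(u)=\sum_{0\le x_i<u}\ell(y_i)\quad(u\ge0),\qquad \log Z(u)=-\sum_{u\le x_i<0}\ell(y_i)\quad(u<0).$$

For an interval $W\ni0$ define

$$\xi_W=\frac{\int_WuZ(u)\,du}{\int_WZ(u)\,du},\qquad \xi=\xi_{\mathbb R},\qquad R(P)=E\xi^2,\qquad R^*(\theta)=R(B^\theta).$$

Thus $R(P)$ is the Pitman risk, the classical efficiency bound when $P$ is known. For $F\in\mathcal P_n$ let

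$$\rho_n(T_n,F)=\frac{n^2f(\tau)^2}{R^*(\theta)}\,E_F(T_n-\tau)^2 .$$

When $V$ is unknown, we use one more assumption.

(A5) $E(|Y|^{2+\epsilon}\mid X)\le L'$ for fixed $\epsilon\in(0,2]$ and $L'<\infty$.

**THEOREM 3.2.** *Under (A1)–(A4),*

$$\lim_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal P_n}\rho_n(T_n,F)=1 .$$

*More precisely, the following statements hold.*

*(i) The estimator of Section 2 satisfies $\limsup_n\sup_{F\in\mathcal P_n}\rho_n(\hat\tau,F)\le1$.*

*(ii) Take any sequence $F_n\in\mathcal P_n$, with parameters $f,m_0,m_1,\tau$. Let $\mathcal N_n$ consist of the laws satisfying (1.2) with the same $f,m_0,m_1$ and a jump at some $t$ with $|t-\tau|\le k/(n\Lambda^2)$. Then*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in\mathcal N_n}\frac{n^2f(\tau)^2}{R^*(\theta)}E_F(T_n-t)^2\ge1 .$$

*This remains true if $|Y|$ is required to be bounded by a suitable constant depending only on $J$ and $L$.*

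*(iii) In Step 3, replace $V(\hat\mu_s)$ by the empirical variance of the clipped responses in the cell defining $\hat\mu_s$. Then (i) holds uniformly over all $V$ as in Section 2 and all laws satisfying (A1)–(A5).*

The constant has a closed form for small jumps.

**COROLLARY 3.1.** *If $\Lambda^2/v_0\to0$ and $v_1/v_0\to1$, then $R^*(\theta)\sim16\zeta(3)v_0^2/\Lambda^4$, where $\zeta$ is the Riemann zeta function. For vanishing jumps satisfying (A4), the minimax risk in Theorem 3.2 is therefore asymptotic to*

$$\frac{16\zeta(3)\,V(\mu_0)^2}{n^2f(\tau)^2\Lambda^4}.$$

This is the constant of the Gaussian white noise model. For a fixed jump, the Gaussian pair is not least favourable, as the next theorem shows.

**THEOREM 3.3.** *Let $P$ be a pair with distinct means and finite variances, collected in $\theta$. Then $R(P)\le R^*(\theta)$, with equality if and only if $P=B^\theta$.*

The last theorem concerns procedures designed for (1.1). Let $K\ge0$ be a bounded kernel supported on $[0,1]$, right-continuous at $0$, with $K(0)>0$. Let $\hat m_\pm(x)$ be the averages of the $Y_j$ with weights $K(\pm(X_j-x)/\bar h)$. Let $\hat\tau_K$ be any point of $Q$ at which $\hat m_+-\hat m_-$ is within $1$ of its supremum over $Q$. This covers the local constant estimator of Huh (2004) for a positive jump.

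**THEOREM 3.4.** *(i) If $\bar h\to0$ and $n\bar h/\log n\to\infty$, there is $c>0$ such that, for large $n$,*

$$\sup_{F\in\mathcal P_n,\ \Lambda>0}E_F(\hat\tau_K-\tau)^2\ge c\min\{1,(n\bar h^2)^{-1}\}.$$

*(ii) Let $P_0,P_1$ belong to an exponential family (1.1) with unbounded support, with distinct means $\mu_s\in J$ and variances $V(\mu_s)$. Let $E_t$ refer to the uniform design with responses drawn from $P_0$ to the left of $t$ and from $P_1$ to the right. Suppose that $T_n$ is efficient at an interior point $\tau_0$ of $Q$, in the sense that*

$$\limsup_{n\to\infty}\sup_{|t-\tau_0|\le r/n}n^2E_t(T_n-t)^2\le R(P)\quad\text{for every }r>0 .$$

*Then $n^2\sup_{F\in\mathcal P_n}E_F(T_n-\tau)^2\to\infty$.*

Under Huh's condition $n\bar h^2\to0$, part (i) shows that $\hat\tau_K$ is not uniformly consistent in the quasi-likelihood model. Part (ii) shows that no estimator can combine the two properties that quasi-likelihood has in regular problems: efficiency in the exponential family and minimaxity under (1.2).

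The exact constants above concern squared error loss. They also concern the model (1.2), in which the shape of the error law may change at $\tau$. In the smaller model with identically distributed additive errors, we claim $R^*$ only as an upper bound.

## 4. NUMERICAL IMPLEMENTATIONS

Table 4.1 gives the support of the least favourable pair for the standard variance functions.

TABLE 4.1 *Sum and product of the support points*

| $V(\mu)$ | $a+b$ | $ab$ |
|---|---|---|
| $\phi$ | $\mu_0+\mu_1$ | $\mu_0\mu_1-\phi$ |
| $\phi\mu$ | $\mu_0+\mu_1+\phi$ | $\mu_0\mu_1$ |
| $\phi\mu^2$ | $(1+\phi)(\mu_0+\mu_1)$ | $(1+\phi)\mu_0\mu_1$ |
| $\phi\mu(1-\mu)$ | $\phi+(1-\phi)(\mu_0+\mu_1)$ | $(1-\phi)\mu_0\mu_1$ |

In the last row, $\phi=1$ gives $\{a,b\}=\{0,1\}$, so logistic regression is its own least favourable model. In Huh's Poisson example, $\mu_0=e^{2.5}$ and $\mu_1=e^{1.5}$. Then $a\approx3.99$ and $b\approx13.67$, and the probability of $b$ falls from about $0.85$ to about $0.05$ at the jump.

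Let $x_1<\dots<x_N$ be the design points in $W=[x_0,x_{N+1}]$. Then $\delta_W(y)$ is the average of the midpoints $(x_j+x_{j+1})/2$ with weights

$$(x_{j+1}-x_j)\prod_{i\le j}\frac{B_0^{\hat\theta}(\{y_i\})}{B_1^{\hat\theta}(\{y_i\})},\qquad j=0,\dots,N .$$

Direct evaluation of (2.2) takes $O(N2^N)$ operations. For a fixed jump $N=O_p(k^3)$, so with $k=(\log n)^{1/4}$ this cost is $n^{o(1)}$ in probability. For vanishing jumps the direct cost is exponential in $k^3/\Lambda^2$, and no fast algorithm is claimed. No simulations are reported.

## 5. PROOFS

The letters $c$ and $C$ denote positive constants. In statements about $\mathcal P_n$, all constants and $o(1)$ terms are uniform over that class.

**LEMMA 5.1.** *Let $\varphi$ be multi-affine on $\mathbb R^N$. Let $Y$ and $Y^*$ each have independent coordinates, where $Y_i^*$ has mean $\mu_i$ and variance $v_i>0$.*

*(i) If each $Y_i$ has mean $\mu_i$ and variance $v_i$, then $E\varphi(Y)^2=E\varphi(Y^*)^2$.*

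*(ii) If $(EY_i-\mu_i)^2\le d^2v_i$ and $E(Y_i-\mu_i)^2\le(1-\gamma)v_i$ for all $i$, with $0<\gamma<1$, then*

$$E\varphi(Y)^2\le(1+d^2/\gamma)^N\,E\varphi(Y^*)^2 .$$

PROOF. Take $Y$ and $Y^*$ independent, and replace $Y_i$ by $Y_i^*$ one coordinate at a time. Given the other coordinates, $\varphi=\alpha+\beta z$ with $z=(Y_i-\mu_i)/\sqrt{v_i}$. After the replacement its conditional second moment is $\alpha^2+\beta^2$. Before the replacement it is the same in case (i). In case (ii) it is at most

$$\alpha^2+2|\alpha\beta|d+(1-\gamma)\beta^2\le(1+d^2/\gamma)\alpha^2+\beta^2. \qquad\square$$

For a pair $P$ and $0<\lambda<1$, let $S$ be Bernoulli$(\lambda)$, and let $Y$ have law $P_S$ given $S$. Define

$$I_P(\lambda)=\operatorname{Var}\{E(S\mid Y)\}/\{\lambda(1-\lambda)\}.$$

Under $B^\theta$ the conditional mean $E(S\mid Y)$ is affine in $Y$. Hence $I_{B^\theta}$ is the squared correlation of $S$ and $Y$:

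$$I_{B^\theta}(\lambda)=\frac{\lambda(1-\lambda)}{(1-\lambda)v_0/\Lambda^2+\lambda v_1/\Lambda^2+\lambda(1-\lambda)}. \tag{5.1}$$

**LEMMA 5.2.** *Let $t$ be a bounded random variable and let $S_1,\dots,S_N$ be $\{0,1\}$-valued functions of $t$. Given $t$, let the $Y_i$ be independent with laws $P_{i,S_i}$, and the $Y_i'$ independent with laws $P'_{i,S_i}$. If $I_{P_i}\ge I_{P_i'}$ on $(0,1)$ for all $i$, then*

$$E\operatorname{Var}(t\mid Y)\le E\operatorname{Var}(t\mid Y').$$

PROOF. It suffices to change one observation. Let $\mathcal G$ be generated by the others. Put $\lambda=\Pr(S_i=1\mid\mathcal G)$ and $e_s=E(t\mid\mathcal G,S_i=s)$. If $\lambda\in\{0,1\}$, the observation has no effect. Otherwise, since $Y_i$ is independent of $(t,\mathcal G)$ given $S_i$,

$$E(t\mid\mathcal G,Y_i)=e_0+(e_1-e_0)\Pr(S_i=1\mid\mathcal G,Y_i).$$

Therefore

$$E\{\operatorname{Var}(t\mid\mathcal G,Y_i)\mid\mathcal G\}=\operatorname{Var}(t\mid\mathcal G)-(e_1-e_0)^2\lambda(1-\lambda)I_{P_i}(\lambda),$$

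which is nonincreasing in $I_{P_i}(\lambda)$. $\square$

Let $H=1-\int\sqrt{dP_0\,dP_1}$. By Nishiyama (2020, Theorem 1), the two-point pair has

$$H=1-\Big\{1+\frac{\Lambda^2}{(\sqrt{v_0}+\sqrt{v_1})^2}\Big\}^{-1/2}. \tag{5.2}$$

Thus $H\asymp\Lambda^2$ when $\Lambda$ is bounded and the variances are bounded away from $0$ and $\infty$.

For a bounded interval $W$, put $R_W(P)=|W|^{-1}\int_WE\xi_{W-t}^2\,dt$. By translation invariance, this is the Bayes risk in the Poisson model for the uniform prior on $W$. The next lemma is a version, uniform in $P$, of bounds of Ibragimov and Has'minskii (1981).

**LEMMA 5.3.** *The following bounds hold for every pair, with absolute constants.*

*(i) $H\|\xi_W\|_4\le C$ for every nondegenerate interval $W\ni0$.*

*(ii) $H\|\xi_W-\xi\|_2\le Ce^{-r/6}$ if $W\supset[-r/H,r/H]$.*

*(iii) $c\le H^2R(P)\le C$, and $H^2|R_W(P)-R(P)|\le C/(H|W|)$ for bounded $W$.*

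PROOF. Rescale the line by $H$, so that $EZ^{1/2}(u)=e^{-|u|}$. On each half-line, $Z$ is a mean-one martingale with independent multiplicative increments. The maximal inequality gives $E\sup_{u\ge0}Z^{1/2}(u)\le2$. Hence $M_j=\sup_{u\ge j}Z(u)$ satisfies $EM_j^{1/2}\le2e^{-j}$. With the analogous bound on the left, this shows that $\xi$ is well defined.

Let $0<d\le1$. If $\int_0^dZ<d/4$, the triangle inequality in $L_2[0,d]$ gives $\int_0^d(1-Z^{1/2})^2>d/4$. Since $E\{1-Z^{1/2}(u)\}^2\le2|u|$, this event has probability at most $4d$. Thus $\Pr(\int_0^1Z<x)\le16x$ for all $x>0$, and the same holds on $[-1,0]$.

If $W$ contains neither $[0,1]$ nor $[-1,0]$, then $|\xi_W|\le1$. Otherwise let $\pi_W$ be the probability measure proportional to $Z$ on $W$. Taking $x=e^{-2j/3}$, we obtain

$$E\pi_W([j,j+1])\le16x+E(M_j/x)^{1/2}\le18e^{-2j/3},$$

and likewise on the left. Jensen's inequality now gives (i).

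For (ii) we may assume $r\ge1$. Write

$$\xi-\xi_W=\int_{W^c}u\,d\pi_{\mathbb R}-\xi_W\,\pi_{\mathbb R}(W^c).$$

The $L_2$ norm of the right side is at most

$$\Big(E\int_{W^c}u^2\,d\pi_{\mathbb R}\Big)^{1/2}+\|\xi_W\|_4\{E\pi_{\mathbb R}(W^c)\}^{1/4}\le Ce^{-r/6}.$$

Integrating (i) and (ii) over $t\in W$ gives the second assertion of (iii). Finally, $\xi$ is equivariant and has the same risk at $0$ and at $1$. Therefore

$$2E\xi^2=E\{\xi^2+(\xi-1)^2Z(1)\}\ge\tfrac12E\min\{1,Z(1)\}\ge\tfrac14\{EZ^{1/2}(1)\}^2=\tfrac14e^{-2}. \qquad\square$$

**LEMMA 5.4.** *If $I_P\ge\kappa I_{P'}$ on $(0,1)$ for some $\kappa>0$, then $R(P)\le\kappa^{-2}R(P')$. In particular, multiplying $v_0/\Lambda^2$ and $v_1/\Lambda^2$ by factors $1+o(1)$ multiplies $R^*(\theta)$ by $1+o(1)$, uniformly in $\theta$.*

PROOF. For $\kappa=1$, apply Lemma 5.2 conditionally on the points in $W$, and let $W\uparrow\mathbb R$ using Lemma 5.3(iii).

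For general $\kappa$, replace each mark independently by a blank symbol with probability $1-q$. This multiplies $I_P$ by $q$. It also thins the process to intensity $q$, and so multiplies $R(P)$ by $q^{-2}$. Apply this operation to $P$ with $q=1/\kappa$ if $\kappa>1$, and to $P'$ with $q=\kappa$ if $\kappa<1$. The last assertion follows from (5.1). $\square$

**LEMMA 5.5.** *Assume (A3). Let $n'/n\to1$, let $W\subset[0,1]$ be an interval containing $\tau$, and let $\varepsilon\ge0$. Suppose that $\varepsilon\to0$, $n|W|^3\to0$ and $n|W|\varepsilon\to0$. Let $N$ of $n'$ design points fall in $W$, and put $\nu=n'f(\tau)$.*

*Let $\varrho$ be $(1+\varepsilon)^N$ times the density of the configuration in $W$ with respect to a Poisson process of intensity $\nu$. Then $E_\nu(\varrho-1)^2\to0$.*

*Consequently, suppose that the responses in $W$ follow a pair $P$ with a change at $t\in W$, and let $\delta_W$ be the posterior mean for the uniform prior on $W$. Then, uniformly in $P$ and $t$,*

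$$E\{(1+\varepsilon)^N(\delta_W-t)^2\}=\nu^{-2}\{E\xi^2_{\nu(W-t)}+o(H^{-2})\}. \tag{5.3}$$

PROOF. Put $p=\int_Wf$, which tends to $0$. The ratio of the binomial$(n',p)$ and Poisson$(n'p)$ probabilities at $j$ equals

$$\frac{\Pr\{\mathrm{Poisson}(n'(1-p))=n'-j\}}{\Pr\{\mathrm{Poisson}(n')=n'\}}.$$

By Stirling's formula this is at most $1+o(1)$, uniformly in $j$. Hence

$$\varrho\le(1+o(1))\,e^{\nu|W|-n'p}\prod_{x_i\in W}\frac{(1+\varepsilon)n'f(x_i)}{\nu}.$$

The exponential formula for Poisson processes gives

$$E_\nu\varrho^2\le(1+o(1))\exp\int_W\Big[\frac{\{(1+\varepsilon)n'f-\nu\}^2}{\nu}+2\varepsilon n'f\Big].$$

The integral is $O(n|W|^3+n|W|\varepsilon)=o(1)$. Since $E_\nu\varrho\ge1$, the first assertion follows.

The function $\delta_W$ does not depend on the design density. Thus (5.3) follows from the Cauchy–Schwarz inequality and Lemma 5.3(i). $\square$

**LEMMA 5.6.** *Assume (A1)–(A4). There is an event $\Omega$, determined by the first part of the sample, with $\Pr(\Omega^c)=o(n^{-3})$ and the following properties for large $n$. On $\Omega$ we have $\tau\in U$, $|\hat\mu_s-\mu_s|\le Ch$, and*

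$$\Pr(|\tilde\tau-\tau|>r\mid\text{first part})\le2\exp(-cn\Lambda^2r/k^2),\qquad r>0 .$$

*Under (A5), $\Omega$ can be chosen so that the empirical variances in Theorem 3.2(iii) are also within $Ck^{-3/2}$ of $v_s$.*

PROOF. Note that $|\Lambda|\ge k^3h$ and $n_0h^3\asymp k^2\log n$. Outside an event of probability $o(n^{-3})$, every cell contains at least $cn_0h$ points.

Given the design, clipping changes each mean by at most $hE(Y_i^2\mid X_i)\le Ch$. The clipped variables are bounded by $1/h$ and have bounded variances. By Bernstein's inequality, $\bar Y_j$ deviates from its conditional mean by more than $h$ with probability at most $2\exp(-cn_0h^3)$. Let $\Omega$ be the event that all cells have enough points and no such deviation occurs.

Let cell $j^*$ contain $\tau$. On $\Omega$, the difference $|\bar Y_{j+1}-\bar Y_{j-1}|$ is at least $|\Lambda|-Ch$ for $j=j^*$, and at most $Ch$ for $|j-j^*|\ge2$. Hence $|\hat\jmath-j^*|\le1$. This gives $\tau\in U$ and $|\hat\mu_s-\mu_s|\le Ch$.

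Now condition on the first part. For $X_i\in U$ with $X_i\ge\tau$, the argument $z$ of $\psi$ in $\zeta_i$ has conditional mean $(1/2+o(1))\Lambda^2/k$ and conditional second moment at most $C\Lambda^2/k^2$. Since $e^{-\psi(z)}\le1-z+z^2$ for all real $z$,

$$E(e^{-\zeta_i}\mid X_i)\le1-\Lambda^2/(4k).$$

If $\tilde\tau>\tau+r$, then $[\tau,\tau+r]\subset U$, and a partial sum of these $\zeta_i$ that includes all $N_r$ points of that interval is nonpositive. Order the points from left to right and apply the maximal inequality to the supermartingale $\prod e^{-\zeta_i}$, conditionally on the design. The probability is at most

$$E\{1-\Lambda^2/(4k)\}^{N_r}\le\exp\{-n_0\Lambda^2r/(4kL)\}.$$

The left tail is treated symmetrically.

Under (A5), the squared clipped responses are bounded by $h^{-2}$. Their variances are $O(h^{\epsilon-2})$ and their biases are $O(h^\epsilon)=o(k^{-3/2})$. Bernstein's inequality bounds the probability of a deviation $k^{-3/2}$ in a cell average by

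$$2\exp(-cn_0h^3k^{-3/2})\le2\exp(-ck^{1/2}\log n).$$

A union bound over the cells completes the proof. $\square$

PROOF OF THEOREM 3.1. Condition on the design and apply Lemma 5.1(i) to $\delta^\sharp-t$. This proves the identity. Estimators may be projected onto $[0,1]$, so the identity gives "$\le$" between the minimax risks. The reverse inequality holds because $F_t^B\in\mathcal F_t$. $\square$

PROOF OF THEOREM 3.2. By (5.2) and Lemma 5.3(iii), $R^*(\theta)\asymp\Lambda^{-4}$. Terms of order $o\{(n\Lambda^2)^{-2}\}$ are therefore negligible.

(i) The event $\Omega^c$ contributes $o(n^{-3})$ to the risk. On $\Omega$ we have $\hat\Lambda/\Lambda\to1$, so $w\asymp k^3/(n\Lambda^2)=o(h)$ and $W=[\tilde\tau-w,\tilde\tau+w]$. Since $|\hat\tau-\tau|\le|\tilde\tau-\tau|+w$, Lemma 5.6 shows that the event $\{|\tilde\tau-\tau|>w/2\}\cap\Omega$ contributes at most

$$Ck^6e^{-ck}(n\Lambda^2)^{-2},$$

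which is negligible.

Now condition on the first two parts, and suppose that $\Omega$ holds and $|\tilde\tau-\tau|\le w/2$. Projection onto $W$ can only reduce the error. For $X_i\in W$ and $s=1[X_i\ge\tau]$,

$$|m(X_i)-\hat\mu_s|\le Ch,\qquad \frac{E\{(Y_i-\hat\mu_s)^2\mid X_i\}}{\hat v_s}\le\frac{1+Ch}{1+1/k}\le1-\frac1{2k}. \tag{5.4}$$

Apply Lemma 5.1(ii) to $\delta_W^\sharp-\tau$, conditionally on the design, with $d=Ch$ and $\gamma=1/(2k)$. The conditional risk is then at most

$$E\{(1+\varepsilon)^N(\delta_W-\tau)^2\},\qquad \varepsilon=Ckh^2,$$

where the responses in this expectation follow $B^{\hat\theta}$ with a change at $\tau$.

By (A4),

$$n|W|\varepsilon\le\frac{Ck^4h^2}{\Lambda^2}\le Ck^{-2},\qquad n|W|^3\le\frac{Ck^9}{n^2\Lambda^6}\to0 .$$

Thus (5.3) applies. The interval $\nu(W-\tau)$ contains $[-\nu w/2,\nu w/2]$, and $H\nu w\asymp k^3\to\infty$. By Lemma 5.3, the conditional risk is at most $(1+o(1))\nu^{-2}R^*(\hat\theta)$.

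Finally, $\hat v_s/\hat\Lambda^2=(1+o(1))v_s/\Lambda^2$. Lemma 5.4 gives $R^*(\hat\theta)=(1+o(1))R^*(\theta)$, and $\nu=(1+o(1))nf(\tau)$. This proves (i).

(iii) By Lemma 5.6, (5.4) holds with $1+Ch$ replaced by $1+Ck^{-3/2}$. The rest of the proof of (i) is unchanged.

(ii) Let $W$ now be the interval $|t-\tau|\le k/(n\Lambda^2)$, and give $t$ the uniform prior on $W$. By (A4), $|W|=o(|\Lambda|)$. Hence $m_1(x)-m_0(x)=(1+o(1))\Lambda$ uniformly on $W$.

For $x\in W$, use the conditional laws $B^{\theta(x)}_{1[x\ge t]}$. Outside $W$, let $Y=m(x)\pm V(m(x))^{1/2}$ with equal probabilities. The observations outside $W$ carry no information about $t$. Since $V$ is $L$-Lipschitz, (2.1) shows that $|Y|$ is bounded in terms of $J$ and $L$.

Define $\theta'=(\mu_0,v_0',\mu_1,v_1')$ by

$$\frac{v_s'}{\Lambda^2}=\min_{x\in W}\frac{V(m_s(x))}{\{m_1(x)-m_0(x)\}^2}=(1+o(1))\frac{v_s}{\Lambda^2}.$$

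By (5.1), $I_{B^{\theta'}}\ge I_{B^{\theta(x)}}$ for every $x\in W$. By Lemma 5.2, applied conditionally on the design, the Bayes risk is at least the Bayes risk for the constant pair $B^{\theta'}$.

Apply (5.3) with $n'=n$ and $\varepsilon=0$, and average over $t$. The latter risk equals

$$\nu^{-2}\{R_{\nu W}(B^{\theta'})+o(\Lambda^{-4})\}.$$

Since $H\nu|W|\asymp k\to\infty$, Lemmas 5.3 and 5.4 show that this is $(1+o(1))\nu^{-2}R^*(\theta)$. This proves (ii).

For the first assertion of the theorem, take $f\equiv1$, distinct constant branches, and $\tau$ interior to $Q$. Then $\mathcal N_n\subset\mathcal P_n$ for large $n$, and (i) and (ii) give the limit. $\square$

PROOF OF COROLLARY 3.1. By Lemma 5.4 we may assume $v_0=v_1=v$. The marks then take their two values with probabilities $(1\pm q)/2$, where $q=|\Lambda|/(\Lambda^2+4v)^{1/2}\to0$.

At intensity $v/\Lambda^2$, the process $\log Z$ is compound Poisson on each half-line, with jumps $\pm\log\{(1+q)/(1-q)\}$. The jump sizes tend to $0$, while the mean and variance per unit length tend to $-1/2$ and $1$. Thus $\log Z$ converges weakly on compact intervals to $\mathbb W(u)-|u|/2$, where $\mathbb W$ is a two-sided Brownian motion.

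On each compact interval $W$, the variable $\xi_W$ is a bounded continuous functional of $\log Z$, so its second moment converges. Lemma 5.3(ii) removes the truncation; its proof also applies to the limit process, with $H=1/8$. For that process $E\xi^2=16\zeta(3)$ (Rubin and Song, 1995). Hence $R^*(\theta)\Lambda^4/v^2\to16\zeta(3)$. $\square$

PROOF OF THEOREM 3.3. Work in the Poisson model with marks from $P$. For bounded $W$, let $\xi_W^\sharp$ be the multi-affine extension of the two-point version of $\xi_W$. By Lemma 5.1(i), $\|\xi_W^\sharp-\xi_{W'}^\sharp\|_2$ equals the corresponding norm under $B^\theta$. By Lemma 5.3, $\xi_W^\sharp$ is therefore bounded in $L_2$ and converges in $L_2$ to some $\xi^\sharp$ as $W\uparrow\mathbb R$.

For the uniform prior on $W$, the extended estimator has Bayes risk $R_W(B^\theta)$. The orthogonality property of the posterior mean gives

$$R_W(B^\theta)-R_W(P)=\frac1{|W|}\int_WE(\xi^\sharp_{W-t}-\xi_{W-t})^2\,dt .$$

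Letting $W=[-r,r]\uparrow\mathbb R$, we obtain

$$R^*(\theta)-R(P)=E(\xi^\sharp-\xi)^2\ge0 .$$

Suppose that equality holds. Let $x_1$ be the first positive point and $y_1$ its mark. Let $\mathcal G$ be generated by all the points and all the other marks. The variables $\alpha+\beta y_1$ with $\alpha,\beta\in L_2(\mathcal G)$ form a closed subspace of $L_2$. It contains every $\xi^\sharp_W$, and hence it contains $\xi$.

On the other hand, splitting the integrals at $x_1$ gives

$$\xi=e_+-\frac{e_+-e_-}{1+\gamma e^{\ell(y_1)}},\qquad \gamma=\frac{\int_{x_1}^\infty Z(u)\,du/Z(x_1+)}{x_1+\int_{-\infty}^0Z(u)\,du}.$$

Here $e_-<e_+$ are the posterior means on the two sides of $x_1$, and $e_\pm$ and $\gamma$ are $\mathcal G$-measurable. The point $x_1$ is independent of the numerator of $\gamma$ and of the integral in its denominator, so $\gamma$ has no atoms. There are thus two numbers $\gamma\ne\gamma'$ such that

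$$z=\frac1{1+\gamma e^{\ell(y)}}\qquad\text{and}\qquad \frac1{1+\gamma'e^{\ell(y)}}=\frac{z}{z+(\gamma'/\gamma)(1-z)}$$

are both affine in $y$, $P_1$-almost surely.

Since $z$ is not constant, $y$ is affine in $z$. The second function is strictly convex or strictly concave in $z$, so it meets a line at most twice. Thus $P_1$, and hence $P_0$, is supported on two points. The uniqueness in (2.1) gives $P=B^\theta$. $\square$

PROOF OF THEOREM 3.4. (i) Take $f\equiv1$, constant branches and a fixed $\Lambda>0$. Let $A$ be a nondegenerate closed interval in the interior of $Q$ that does not contain $\tau$, and let $v$ be the variance on $A$. Outside $A$, use symmetric two-point errors. On $A$, let the error equal $M$ with probability $v/(v+M^2)$, and $-v/M$ otherwise. This law satisfies (1.2). Call an error equal to $M$ an outlier, and take $M=C_0n\bar h$. All other responses are bounded by a constant $C_1$.

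By Chernoff's bound, with probability $1-o(n^{-1})$ all the kernel sums for $x\in Q$ are positive and at most $C_2n\bar h$. Suppose that this holds and that there is an outlier. Just to the left of the leftmost outlier,

$$\hat m_+-\hat m_-\ge-2C_1+\frac{K(0)C_0}{2C_2}>2C_1+1$$

if $C_0$ is large. At distance more than $\bar h$ from $A$ we have $\hat m_+-\hat m_-\le2C_1$. Hence $|\hat\tau_K-\tau|\ge c$. An outlier exists with probability at least $c\min(1,n/M^2)$, which is of larger order than $n^{-1}$. This proves (i).

(ii) After reflecting $y$ and $x$ if necessary, we may assume that the support is unbounded above and that $\ell(y)=\alpha y+\beta$ with $\alpha>0$. Measure all locations in the coordinate $n(x-\tau_0)$.

Let $W=[-r,r]$, and let $\delta_W$ be the posterior mean under $P$ for the uniform prior on $W$. By (5.3), its Bayes risk tends to $R_W(P)$. Efficiency and orthogonality show that the average over $t\in W$ of $E_t(T_n-\delta_W)^2$ is at most $R(P)-R_W(P)+o(1)$. Hence, given $\varepsilon>0$, for all large $r$ and then all large $n$, there is $t\in[-r/2,r/2]$ with

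$$\Pr\nolimits_t(|T_n-\delta_W|>1)\le\varepsilon. \tag{5.5}$$

We now perturb $P_1$ without changing its first two moments. There are arbitrarily large $M$ with $P_1([M,2M])>0$. For such $M$, let $G$ be $P_1$ conditioned on $[M,2M]$.

Fix a compact interval whose interior contains three support points. The Gram matrix of $1,y,y^2$ on it is nonsingular. Thus there is a function $g$, quadratic on that interval and zero elsewhere, such that $gP_1$ and $G$ have the same moments of orders $0,1,2$, and $|g|\le C_3M^2$. Put

$$\omega=1/(C_3M^2),\qquad P_1'=(1-\omega g)P_1+\omega G .$$

This is a probability law with the same mean and variance as $P_1$, and it has a bounded density with respect to $P_1$.

Let $D=c_0M$, where $c_0=\alpha/(24E_{P_1}|\ell|)$, and take $r\ge4D+2$. Replace $P_1$ by $P_1'$ on $[t+D,t+2D]$, and write $\Pr'_t$ for the resulting law of the sample. The modified model belongs to $\mathcal P_n$ for large $n$. The likelihood ratio of $\Pr'_t$ to $\Pr_t$ has second moment at most $\exp\{D\chi^2(P_1',P_1)\}$, which does not depend on $n$ or $r$. By (5.5) and the Cauchy–Schwarz inequality, a sufficiently small $\varepsilon$ gives

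$$\Pr\nolimits'_t(|T_n-\delta_W|>1)\le\omega D/8. \tag{5.6}$$

It remains to bound the error of $\delta_W$ from below. By Lemma 5.5, we may replace the design in $W$ by a unit-rate Poisson process, at a cost $o(1)$ in probability. Shift $t$ to $0$. The points whose marks come from the component $\omega G$ form a Poisson process independent of all the others. For large $M$, it is nonempty with probability at least $\omega D/2$.

The sum of $|\ell(y_i)|$ over the other points in $[0,2D]$ has mean at most $3DE_{P_1}|\ell|$. With probability at least $3/4$, it is therefore at most $\alpha M/2$. Next put

$$A_1=\frac1{Z(2D)}\int_{2D}^{2D+1}Z(u)\,du,\qquad A_2=\int_{-\infty}^{D/2}(1+|u|)Z(u)\,du .$$

The variable $A_1$ is positive and its law does not depend on $M$. The variable $A_2$ is bounded in probability, uniformly in $M$, by the proof of Lemma 5.3. For large $M$, therefore, $e^{\alpha M/2+\beta}A_1\ge DA_2$ with probability at least $3/4$.

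Neither of the last two events involves the points with marks from $\omega G$. So, with probability at least $\omega D/4$, both occur and such a point exists. In that case $Z(2D)\ge e^{\alpha M/2+\beta}$, and

$$\int_{W-t}(u-D/2)Z(u)\,du\ge Z(2D)A_1-DA_2\ge0 .$$

That is, $\delta_W-t\ge D/2$. Together with (5.6), this gives

$$\liminf_{n\to\infty}n^2\sup_{F\in\mathcal P_n}E_F(T_n-\tau)^2\ge(D/2-1)^2\,\omega D/8\ge cM .$$

Since $M$ can be arbitrarily large, (ii) follows. $\square$
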